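\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An asymptotically minimax allocation scheme for estimating the reliability of an arbitrary system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A system of known structure has $n$ independent components of unknown reliability, and $T$ pass/fail tests can be shared among them. Let $Q^*$ be the maximum, over all component reliabilities, of the classical first order variance bound. We prove that the minimax mean squared error is $(1+o(1))Q^*$ as $T/n^{3/2}\to\infty$, uniformly over all systems, and that an unbiased two stage design attains it. The order $n^{3/2}$ is optimal if the system may also contain components of known reliability. For coherent systems without such components, we show that the minimax error can still exceed $Q^*$ by a factor $n^{\gamma}$ for all $n\le T\le n^{1+\gamma}$, where $\gamma>0$ is an absolute constant.
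\end{abstract}

\section{Introduction}

When the reliability of a system is estimated from tests on its components, the precision of the estimate depends on how the tests are allocated. The problem goes back to Berry \cite{berry}. If $R(p)$ is the system reliability as a function of the component reliabilities $p=(p_1,\ldots,p_n)$, the best allocation of $T$ tests gives, to first order, the variance
\[
Q(p)=\frac1T\left(\sum_{i=1}^n\sqrt{p_i(1-p_i)}\,\left|\frac{\partial R}{\partial p_i}\right|\right)^2 .
\]
This allocation depends on $p$, so it has to be learned from the tests. Adaptive rules have been studied for series systems by Rekab \cite{rekab} and for two populations in \cite{hardwick,woodroofe}. Benkamra, Terbeche and Tlemcani \cite{btt} derived $Q$ for parallel--series systems and proposed a hybrid two stage design to approach it; a Bayesian version appears in \cite{bayes}. In these works the system is fixed and $T$ tends to infinity. Finite sample guarantees are available for weighted sums of means \cite{carpentier} and for the proportion of good coins in a population \cite{lee}. We know of no comparable result for the reliability of a general system.

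Large and complex systems are the stated motivation of \cite{btt}, and for them a limit in $T$ alone leaves the main question open: from which budget on does the bound $Q$ describe what can be achieved? There are two difficulties. The exact variance contains up to $2^n$ interaction terms that $Q$ ignores. Also, a very reliable component may never fail in a pilot sample, so that its share of the budget cannot be estimated.

We treat this question for the worst case over $p\in[0,1]^n$, with independent components and a known structure. Let $Q^*=\max_pQ(p)$, and let $r$ be the minimax mean squared error over all sequential designs and all estimators. For every system and every $T\ge Cn^{3/2}$ we prove that
\begin{equation}\label{main}
1-C\left(\frac nT\right)^{1/3}\le\frac r{Q^*}\le1+C\left(\frac{n^{3/2}}T\right)^{1/4},
\end{equation}
where $C$ is an absolute constant. The upper bound is attained in two stages by an exactly unbiased estimator. The system need not be series--parallel, or even monotone, and the reliabilities need not stay away from $0$ and $1$. The allocation rule is the solution of a convex program, for which we claim no efficient algorithm.

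One might expect a large constant number of tests per component to be enough. It is not. For example, connect $N$ two-out-of-three blocks in series, and let one unit of each block have the known failure probability $N^{-1/2}$. There are $n=2N$ unknown reliabilities, and we show that $r/Q^*\ge c\,n^{3/2}/T$ for $n\le T\le c\,n^{3/2}$. So the order $n^{3/2}$ in (\ref{main}) cannot be lowered. We also construct coherent systems with no known component for which $r/Q^*\ge n^\gamma$ whenever $n\le T\le n^{1+\gamma}$. For this narrower class we do not determine the exact exponent.

The upper bound rests on the fact that, once each component has been tested many more than $\sqrt n$ times, the predictive law of the next outcomes is typically close to a product law, whatever the prior. The entropy argument for this is a variant of the pinning lemma \cite{montanari,raghavendra}, and the same scale $\sqrt n$ occurs in sample amplification \cite{axelrod}. We deduce that the cost of protecting against unseen failures is essentially at most the value of $Q$ at the posterior mean. The examples borrow the hidden pairs of Rubinstein's function \cite{rubinstein} and the amplification method of Valiant \cite{valiant}.

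Section \ref{prelim} contains the definitions and some estimates valid for every system. The lower bound in (\ref{main}) is proved in section \ref{lower}. The design and the upper bound, which is the main result, are in section \ref{design}. Section \ref{examples} gives the two examples, and the last section concludes.

\section{Preliminary results}\label{prelim}

Let $X=(X_1,\ldots,X_n)$ be the independent binary states of the components of unknown reliability, with $\Prob(X_i=1)=p_i$. A \emph{system} is a known nonconstant function $\varphi:\{0,1\}^n\to[0,1]$, which gives the probability of functioning given these states. Values other than $0$ and $1$ account for further components of known reliability. A structure is \emph{coherent} if it is binary, nondecreasing, and depends on each of its components.

We identify a function on $\{0,1\}^n$ with its multilinear extension to $[0,1]^n$. The extension of $\varphi$ is the reliability $R(p)=\E_p\varphi(X)$. Write
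\[
s(a)=\sqrt{a(1-a)},\qquad s_i=s(p_i),\qquad I_i=\partial_iR,\qquad I_{ij}=\partial_i\partial_jR,
\]
\[
S(p)=\sum_{i=1}^ns(p_i)|I_i(p)|,\qquad A=\max_{p\in[0,1]^n}S(p),\qquad Q^*=\frac{A^2}T .
\]
For a parallel--series system, $S(p)^2/T$ is the bound of \cite[Theorem 2]{btt}.

A test of component $i$ returns a new Bernoulli$(p_i)$ variable. A design makes at most $T$ tests, each chosen in the light of the earlier outcomes and possibly at random, and then reports an estimate $\hat R$. The minimax risk is
\[
r(\varphi,T)=\inf_{\text{designs}}\ \sup_{p\in[0,1]^n}\E_p\bigl(\hat R-R(p)\bigr)^2 .
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm. We write $D(a,b)$ for the relative entropy of Bernoulli$(a)$ with respect to Bernoulli$(b)$.

For a multilinear $g$ and $B\subseteq\{1,\ldots,n\}$, put $g_B=\partial_Bg(p)\prod_{i\in B}s_i$. If $Y_1,\ldots,Y_n$ are independent, with means $p_i$ and variances $s_i^2/M_i$, then the terms of the Taylor expansion of $g(Y)$ at $p$ are orthogonal. Hence
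\begin{equation}\label{var}
\E g(Y)=g(p),\qquad \Var g(Y)=\sum_{B\ne\emptyset}\frac{g_B^2}{\prod_{i\in B}M_i}.
\end{equation}
In particular $\sum_is_i^2(\partial_ig(p))^2\le\Var g(X)$. We shall also use the concavity of $s^2$, in the form
\begin{equation}\label{conc}
s\bigl((1-\eta)a+\eta b\bigr)\ge\sqrt\eta\,s(b),\qquad a,b,\eta\in[0,1].
\end{equation}

\subsection{Bounds for the derivatives of the reliability}

\begin{lemma}\label{grad}
For all $x\in[0,1]^n$, $\|\nabla R(x)\|\le6A$. Consequently, at every $p$,
\begin{equation}\label{sums}
\sum_{i,j}s_j^2I_{ij}^2\le36A^2,\qquad \sum_B|B|\,R_B^2\le9A^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\|\nabla R\|$ attain its maximum $\Gamma$ at $x$, and put $e=\nabla R(x)/\Gamma$. The function $g=\sum_ie_iI_i$ is multilinear, $|g|\le\Gamma$ and $g(x)=\Gamma$. Define $x_i'=(1-e_i^2/4)x_i+e_i^2/8$. By (\ref{conc}), $s(x_i')\ge|e_i|/4$, so $g(x')\le4A$. The product laws with means $x$ and $x'$ are at total variation distance at most $\sum_i|x_i-x_i'|\le1/8$, so $g(x')\ge3\Gamma/4$. Thus $\Gamma\le6A$.

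By (\ref{var}), the first sum in (\ref{sums}) is at most $\sum_i\E I_i(X)^2$, and the second equals $\sum_is_i^2\,\E I_i(X)^2$.
\end{proof}

The pair interactions of component $i$ are measured by
\[
b_i(p)=s_i\Bigl(\sum_js_j^2I_{ij}^2\Bigr)^{1/2}=\Bigl(\sum_{j\ne i}R_{\{i,j\}}^2\Bigr)^{1/2}.
\]
The next lemma is related to Talagrand's bound on second level Fourier coefficients \cite{talagrand}. Its proof uses the entropy method of \cite{imr}.

\begin{lemma}\label{rows}
There is an absolute constant $C_0$ such that, for every $p$, the vector $b(p)$ is within Euclidean distance $6An^{-1/4}$ of the convex set
\[
\mathcal B=\Bigl\{z\in[0,\infty)^n:\ \sum_iz_i\le C_0An^{1/4}\Bigr\}.
\]
\end{lemma}

\begin{proof}
By homogeneity take $A=1$. Let $J=\{j:s_j^2\ge n^{-1/2}\}$, and define $b_i'$ like $b_i$, with the sum restricted to $j\in J$. By (\ref{sums}),
\[
\|b-b'\|^2\le\sum_i\sum_{j\notin J}s_i^2s_j^2I_{ij}^2\le36n^{-1/2}.
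\]
It remains to show that $b'\in\mathcal B$. We may assume $J\ne\emptyset$, so that $n\ge16$.

Let $\psi:\{0,1\}^n\to[0,6]$ have mean $\mu>0$ under $\Prob_p$. The law with density $\psi/\mu$ has relative entropy at most $\log(6/\mu)$ with respect to $\Prob_p$, and its marginal means are $p_j'=p_j+s_j^2\partial_j\psi(p)/\mu$. Since $\Prob_p$ is a product law, $\sum_jD(p_j',p_j)\le\log(6/\mu)$.

Hoeffding \cite[Theorem 1]{hoeffding} shows that, for $a'>a$, the ratio $D(a',a)/(a'-a)^2$ is at least $(1-2a)^{-1}\log((1-a)/a)$ if $a<1/2$, and at least $1/(2a(1-a))$ otherwise. By symmetry this gives, for all $a'$,
\[
D(a',a)\ge\tfrac12(a'-a)^2\log\bigl(1/s(a)^2\bigr).
\]
For $j\in J$ we have $s_j^2\log(1/s_j^2)\ge\frac12n^{-1/2}\log n$. Therefore
\[
\sum_{j\in J}s_j^2\bigl(\partial_j\psi(p)\bigr)^2\le\frac{4\sqrt n}{\log n}\,\mu^2\log\frac6\mu\le C\sqrt n\Bigl(\mu+\frac1n\Bigr)^2 .
\]
Apply this to the positive and negative parts of $\psi_i(x)=I_i((x+p)/2)$, $x\in\{0,1\}^n$. They are at most $6$ by Lemma \ref{grad}, and $\partial_j\psi_i(p)=I_{ij}(p)/2$. We obtain
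\[
b_i'\le Cn^{1/4}s_i\bigl(\E|\psi_i(X)|+1/n\bigr).
\]
Finally, (\ref{conc}) gives $\sum_is_i|\psi_i(x)|\le\sqrt2\,S((x+p)/2)\le\sqrt2$ for every $x$. Summing over $i$ ends the proof.
\end{proof}

\subsection{Estimates from a balanced sample}

A \emph{round} consists of one test of each component.

\begin{lemma}\label{pilot}
Let $\hat p$ be the vector of sample means of $M\ge2$ rounds, and let $\hat s_i=s(\hat p_i)$. For every $p$,
\begin{enumerate}
\item[(i)] $\E(\hat s_i-s_i)^4\le C/M^2$,
\item[(ii)] $\E\|\nabla R(\hat p)-\nabla R(p)\|^4\le CA^4/M^2$,
\item[(iii)] $\E\|b(\hat p)-b(p)\|^2\le CA^2/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $Mp_i\ge1$, then $\E(\sqrt{\hat p_i}-\sqrt{p_i})^4\le\E(\hat p_i-p_i)^4/p_i^2\le4/M^2$. Otherwise the same moment is at most $\E(\hat p_i-p_i)^2\le1/M^2$. The same holds for $1-p_i$, and $|s(a)-s(b)|\le|\sqrt a-\sqrt b|+|\sqrt{1-a}-\sqrt{1-b}|$.

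(ii) Given $\hat p$, the outcome $X^t$ of each round has the product law with mean $\hat p$. So $\nabla R(\hat p)$ is the conditional expectation of $M^{-1}\sum_t\nabla R(X^t)$. This is an average of independent vectors with mean $\nabla R(p)$ and norm at most $6A$, whose fourth central moment is at most $CA^4/M^2$. Jensen's inequality gives (ii).

(iii) By the triangle inequality in each row,
\[
\|b(\hat p)-b(p)\|^2\le\sum_{i\ne j}\bigl(\hat s_i\hat s_jI_{ij}(\hat p)-s_is_jI_{ij}(p)\bigr)^2 .
\]
The variables $\hat s_i$, $\hat s_j$ and $I_{ij}(\hat p)$ are independent, the last is unbiased, and $\E\hat s_i^2\le s_i^2$. By (i), the expectation of the term $(i,j)$ is therefore at most
\[
s_i^2s_j^2\Var I_{ij}(\hat p)+C(s_i^2+s_j^2)I_{ij}^2/M .
\]
By (\ref{var}), the first terms add up to $\sum_{|B|\ge3}|B|(|B|-1)R_B^2M^{2-|B|}$. Both sums are at most $CA^2/M$ by (\ref{sums}).
\end{proof}

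\section{Lower bound for the risk of any sequential design}\label{lower}

\begin{theorem}\label{thlower}
For every system and every $T\ge1$,
\[
r(\varphi,T)\ge Q^*\bigl(1-C(n/T)^{1/3}\bigr).
\]
\end{theorem}

\begin{proof}
Let $S$ attain its maximum at the point with coordinates $\sin^2\theta_i$, where $\theta_i\in[0,\pi/2]$, and let $\epsilon_i\in\{-1,1\}$ be the sign of $I_i$ there. Put $p_i(t)=\sin^2(\theta_i+\epsilon_it)$ and $F(t)=R(p(t))$. Then $F'(0)=2A$, $|p_i'|=2s(p_i)$, $|p_i''|\le2$, and
\[
F''=\sum_iI_ip_i''+\sum_{i,j}I_{ij}p_i'p_j' .
\]
The first sum is at most $12A\sqrt n$ in absolute value, by Lemma \ref{grad}. For fixed $t$ let $g(x)=\sum_ip_i'I_i((x+p)/2)$. By (\ref{conc}), $|g|\le2\sqrt2A$. The second sum equals $2\sum_jp_j'\partial_jg(p)$, so its absolute value is at most $4\sqrt{n\Var g(X)}\le12A\sqrt n$. Thus $F'(t)\ge2A(1-12\sqrt n\,|t|)$.

Every test has Fisher information $4$ about $t$, except at isolated values of $t$. A design with at most $T$ tests thus has information at most $4T$. Give $t$ the prior density $w^{-1}\cos^2(\pi t/2w)$ on $[-w,w]$, whose information is $\pi^2/w^2$. The van Trees inequality \cite{gill} bounds the Bayes risk below by $(\E F')^2$ divided by the sum of the two informations. So, if $12\sqrt n\,w\le1$,
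\[
r(\varphi,T)\ge\frac{4A^2(1-12\sqrt n\,w)^2}{4T+\pi^2/w^2}.
\]
Take $w=n^{-1/6}T^{-1/3}$. If $12\sqrt n\,w>1$, the assertion is trivial for $C\ge12$.
\end{proof}

\section{The two stage design for an arbitrary system}\label{design}

Let $M\ge2$ be an integer with $14nM\le T$. Put
\[
\mathcal X=\Bigl\{x\in[M,\infty)^n:\ \sum_ix_i\le T-5nM\Bigr\},\qquad
v(x,p)=\sum_{B\ne\emptyset}\frac{R_B^2}{\prod_{i\in B}x_i}.
\]
A \emph{rule} is a map $\omega\mapsto x(\omega)\in\mathcal X$ defined on the finite set of outcomes of $4M$ rounds. Fix a rule that minimizes
\begin{equation}\label{program}
\max_{p\in[0,1]^n}\E_p\,v\bigl(x(\omega),p\bigr).
\end{equation}
This is a continuous convex function of the rule on a compact convex set, and it depends only on $\varphi$, $T$ and $M$.

\begin{description}
\item[Stage 1.] Test each component $4M$ times, and let $\omega$ be the outcome.
\item[Stage 2.] Make $\lceil x_i(\omega)\rceil$ new tests of component $i$. Report $\hat R=R(\tilde p)$, where $\tilde p$ is the vector of sample means of this stage alone.
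\end{description}

At most $T$ tests are used. Given $\omega$, the sample sizes of stage 2 are fixed and its outcomes are new, so (\ref{var}) applies. Hence $\hat R$ is unbiased, and its variance is at most the minimum of (\ref{program}).

We shall bound this minimum by working with an arbitrary prior on $p$. Given $p$, let $X^1,X^2,\ldots$ be independent rounds. Let $\F_t$ be generated by the first $t$ of them, and put
\[
\bar p^{\,t}=\E[p\mid\F_t],\qquad \tau_t^2=\sum_i\E\bigl[D(\bar p^{\,t+2}_i,\bar p^{\,t}_i)\mid\F_t\bigr].
\]

\begin{lemma}\label{pin}
For every prior there is a nonrandom $t$ with $2M\le t\le4M$ and $\E\tau_t^2\le n/M^2$.
\end{lemma}

\begin{proof}
Let $H$ be the binary entropy. If $U'$ is a conditional expectation of a variable $U\in[0,1]$, then
\begin{equation}\label{chain}
\E D(U,U')=\E H(U')-\E H(U).
\end{equation}
So the sum of $\E\tau_t^2$ over the $M$ values $t=2M,2M+2,\ldots,4M-2$ telescopes, and it is at most $\sum_i\E D(p_i,\bar p_i^{\,2M})$. The posterior mean minimizes the posterior expectation of $D(p_i,\cdot)$. We may therefore replace it by $\ell=(W+1)/(2M+2)$, where $W$ is the number of successes of component $i$ in the first $2M$ rounds. Now
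\[
D(p_i,\ell)\le\frac{p_i^2}\ell+\frac{(1-p_i)^2}{1-\ell}-1,\qquad \E_p\frac{p_i}{W+1}\le\frac1{2M+1},
\]
and the second inequality has an analogue for failures. Hence $\E D(p_i,\ell)\le1/(2M+1)$. The smallest of the $M$ terms has the required size.
\end{proof}

In the next two statements we fix $t$ and condition on a value of the first $t$ rounds. We write $\E_t$ for the conditional expectation, $\bar p=\bar p^{\,t}$ and $\tau=\tau_t$.

\begin{lemma}\label{product}
If $h$ is multilinear and $|h|\le1$ on $[0,1]^n$, then
\begin{enumerate}
\item[(i)] $|\E_th(p)-h(\bar p)|\le\sqrt2\,\tau$,
\item[(ii)] $\bigl|\sum_j\E_t\bigl[(p_j-\bar p_j)\,\partial_jh(p)\bigr]\bigr|\le C(\tau+\tau^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $X=X^{t+1}$, so that $\E_th(p)=\E_th(X)$. By the chain rule, the relative entropy of the law of $X$ with respect to the product law with mean $\bar p$ is
\[
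\sum_j\E_tD\bigl(\E_t[p_j\mid X_1,\ldots,X_{j-1}],\,\bar p_j\bigr).
\]
This is at most $\tau^2$ by convexity, and Pinsker's inequality gives (i).

(ii) Let $Y=(X^{t+1}+X^{t+2})/2$ and $Z_j=\partial_jh(Y)$. Then $|Z_j|\le2$ and $\E[Z_j\mid p]=\partial_jh(p)$. By (\ref{var}),
\begin{equation}\label{poinc}
\sum_js_j^2\,\E[Z_j^2\mid p]=\sum_{B\ne\emptyset}|B|\,2^{1-|B|}h_B^2\le1 .
\end{equation}
Let $\G_j$ be generated by $\F_t$ and the outcomes of the components other than $j$ in rounds $t+1$ and $t+2$. Then $Z_j$ is $\G_j$-measurable. Put
\[
m_j=\E[p_j\mid\G_j],\qquad D_j=D(m_j,\bar p_j),\qquad D_j'=\E\bigl[D(\bar p_j^{\,t+2},m_j)\mid\G_j\bigr].
\]
By (\ref{chain}), $\sum_j\E_t(D_j+D_j')=\tau^2$. The sum in (ii) equals $\sum_j\E_t[(m_j-\bar p_j)Z_j]$.

We claim that
\begin{equation}\label{bimodal}
s(m_j)^2\le2\,\E[s_j^2\mid\G_j]+2D_j' .
\end{equation}
Indeed $s(m_j)^2=\E[s_j^2\mid\G_j]+w$, where $w=\Var(p_j\mid\G_j)$, so only the case $w>s(m_j)^2/2$ needs attention. Observing $X_j^{t+1}$ in addition to $\G_j$ changes the posterior mean of $p_j$ by $w(X_j^{t+1}-m_j)/s(m_j)^2$. Since $D(a,b)\ge2(a-b)^2$, it follows that $D_j'\ge2w^2/s(m_j)^2\ge s(m_j)^2/2$. This proves the claim.

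From (\ref{poinc}) and (\ref{bimodal}) we get $\sum_j\E_t[s(m_j)^2Z_j^2]\le2+8\tau^2$. Next, the inequality $D(a,b)\ge(a-b)^2/(2\max\{a,b\})$, applied also to $1-a$ and $1-b$, gives
\[
|m_j-\bar p_j|\le2s(m_j)\sqrt{D_j}+2D_j .
\]
By the Cauchy--Schwarz inequality, the sum in (ii) is at most $2\tau\sqrt{2+8\tau^2}+4\tau^2$ in absolute value.
\end{proof}

The following proposition is the central step. Its left side combines the standard deviations at $\bar p$ with the derivatives at $p$. It is therefore not a value of $S$, and the definition of $A$ does not bound it directly.

\begin{proposition}\label{spread}
For every prior,
\[
\sum_is(\bar p_i)\,\bigl|\E_tI_i(p)\bigr|\le S(\bar p)+CA\tau .
\]
\end{proposition}

\begin{proof}
Let $\epsilon_i$ be the sign of $\E_tI_i(p)$. For $0\le\eta\le1/2$ put
\[
h_\eta(x)=\sum_i\epsilon_i\,s(\bar p_i)\,I_i\bigl((1-\eta)x+\eta\bar p\bigr),\qquad G(\eta)=\E_th_\eta(p).
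\]
We have to bound $G(0)$. The function $h_\eta$ is multilinear, and $|h_\eta|\le A/\sqrt\eta$ on $[0,1]^n$ by (\ref{conc}). Differentiating and using Lemma \ref{product}(ii), we get
\[
|G'(\eta)|=\frac1{1-\eta}\Bigl|\sum_j\E_t\bigl[(p_j-\bar p_j)\,\partial_jh_\eta(p)\bigr]\Bigr|\le\frac{CA(\tau+\tau^2)}{\sqrt\eta}.
\]
Hence $G(0)\le G(\eta)+CA(\tau+\tau^2)\sqrt\eta$. If $\tau\le2$, take $\eta=1/2$. Lemma \ref{product}(i) then gives $G(1/2)\le h_{1/2}(\bar p)+2A\tau\le S(\bar p)+2A\tau$. If $\tau>2$, take $\eta=\tau^{-2}$ and use $G(\eta)\le A\tau$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thmain}
There is an absolute constant $C$ with the following property. For any system and any $T\ge Cn^{3/2}$, put $\kappa=n^{3/2}/T$ and $M=\lceil\sqrt n\,\kappa^{-3/4}\rceil$. Then the two stage design satisfies
\[
\E_p\hat R=R(p),\qquad \Var_p\hat R\le Q^*\bigl(1+C\kappa^{1/4}\bigr)\qquad\text{for all }p\in[0,1]^n .
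\]
\end{theorem}

\begin{proof}
The range of $\varphi$ plays no role, so we normalize $A=1$. For $\kappa$ small enough, $M\ge\max\{2,\sqrt n\}$ and $nM/T\le2\kappa^{1/4}\le1/14$.

The average of $\E_pv(x(\omega),p)$ under a prior is continuous, convex in the rule and linear in the prior. Rules and priors form compact convex sets, the latter in the weak topology. By the minimax theorem \cite{sion}, it suffices to find, for each prior, a rule with $\E v(x,p)\le(1+C\kappa^{1/4})/T$. Fix a prior, and take $t$ from Lemma \ref{pin}.

\emph{The rule.} Let $\hat p$ be the mean of rounds $1,\ldots,M$, and $\check p$ the mean of rounds $M+1,\ldots,2M$. Let $z$ be the Euclidean projection of $b(\check p)$ on $\mathcal B$. Put
\[
e_i=I_i(\hat p)-I_i(p),\qquad d_i=(\E_ts_i^2)^{1/2},
\]
\[
a_i=s(\bar p_i)\,|\E_tI_i(p)|+\E_t\bigl[|d_i-s_i|\,|e_i|\bigr].
\]
With $T'=T-7nM$ and the convention $0/0=0$, define
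\[
y_i=M+\frac{nMz_i}{C_0n^{1/4}},\qquad x_i=y_i+\frac{T'a_i}{\sum_ja_j}.
\]
The vector $x$ is $\F_t$-measurable and belongs to $\mathcal X$, so it defines a rule.

\emph{The interaction terms.} Projection on a convex set is a contraction. Lemmas \ref{rows} and \ref{pilot}(iii) thus give $\E\|z-b(p)\|^2\le C/\sqrt n$, and so
\begin{equation}\label{by}
\E\sum_i\frac{b_i(p)^2}{y_i}\le2\,\E\sum_i\frac{z_i^2}{y_i}+\frac2M\E\|z-b(p)\|^2\le\frac C{\sqrt n\,M}.
\end{equation}
By (\ref{sums}) and (\ref{by}), the terms of $v(x,p)$ with $|B|\ge2$ have total expectation at most
\begin{equation}\label{higher}
\frac1M\,\E\sum_i\frac{b_i(p)^2}{y_i}+\frac9{M^3}\le\frac C{\sqrt n\,M^2}.
\end{equation}

\emph{The linear terms.} For a random vector $u$ write $\|u\|_x=(\E\sum_iu_i^2/x_i)^{1/2}$, and multiply vectors coordinatewise. We have to bound $\|sI(p)\|_x$. Given $p$, the vectors $e$ and $y$ are independent, and by (\ref{var}),
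\[
s_i^2\,\E[e_i^2\mid p]=\frac{b_i(p)^2}M+\sum_{B\ni i,\ |B|\ge3}R_B^2M^{1-|B|}.
\]
As $x_i\ge y_i\ge M$, the quantity $\|se\|_x^2$ is also at most the left side of (\ref{higher}).

Since $x$ and $\hat p$ are $\F_t$-measurable, $\|sI(\hat p)\|_x=\|dI(\hat p)\|_x$. Moreover $I_i(\hat p)=\E_tI_i(p)+\E_te_i$, and $d_i\le s(\bar p_i)$ by concavity. So $d_i|I_i(\hat p)|\le a_i+\E_t[s_i|e_i|]$. The triangle and Jensen inequalities now give
\begin{equation}\label{linear}
\|sI(p)\|_x\le\|a\|_x+2\|se\|_x\le\Bigl(\frac{\E(\sum_ia_i)^2}{T'}\Bigr)^{1/2}+\frac C{n^{1/4}M}.
\end{equation}

By Proposition \ref{spread},
\[
\sum_ia_i\le1+C\tau_t+\E_t\bigl[\|d-s\|\,\|e\|\bigr].
\]
The triangle inequality in conditional $L^2$ gives $|d_i-\hat s_i|\le(\E_t(s_i-\hat s_i)^2)^{1/2}$. With Lemma \ref{pilot}(i) this yields $\E(d_i-s_i)^4\le C/M^2$, and hence $\E\|d-s\|^4\le Cn^2/M^2$. By Lemma \ref{pilot}(ii) and the Cauchy--Schwarz inequality, $\E[\|d-s\|^2\|e\|^2]\le Cn/M^2$. Since also $\E\tau_t^2\le n/M^2$,
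\begin{equation}\label{suma}
\Bigl(\E\bigl(\textstyle\sum_ia_i\bigr)^2\Bigr)^{1/2}\le1+C\sqrt n/M .
\end{equation}

Combining (\ref{higher}), (\ref{linear}) and (\ref{suma}), we find
\[
\bigl(T\,\E v(x,p)\bigr)^{1/2}\le\frac{1+C\sqrt n/M}{\sqrt{1-7nM/T}}+\frac{C\sqrt T}{n^{1/4}M}.
\]
Here $\sqrt n/M\le\kappa^{3/4}$, $nM/T\le2\kappa^{1/4}$ and $\sqrt T/(n^{1/4}M)\le\kappa^{1/4}$. The theorem follows.
\end{proof}

Theorems \ref{thlower} and \ref{thmain} prove (\ref{main}). In terms of sample size, for $0<\eta\le1$, any budget
\[
T\ge(1+\eta)A^2/\varepsilon^2+C\eta^{-4}n^{3/2}
\]
gives an unbiased estimate with standard deviation at most $\varepsilon$, whatever the system and the component reliabilities.

\section{Systems that need a large budget}\label{examples}

\subsection{Hidden pairs}

In both examples the components of unknown reliability form $N$ disjoint pairs. Let $\xi_1,\ldots,\xi_N$ be independent Bernoulli$(\alpha)$ variables, and let $M$ be an integer. We use the prior under which both components of pair $l$ have reliability $\xi_l/M$.

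\begin{lemma}\label{hidden}
Let $M^{-2}\le u\le3M^{-2}$ and $\beta=\alpha u$. Let $\Psi:[0,1]^N\to[0,1]$ be multilinear, and put $\sigma_l=s(\beta)|\partial_l\Psi(\beta,\ldots,\beta)|$. Suppose that, for some $0<\zeta\le1/2$,
\[
\E\bigl(R-\Psi(u\xi)\bigr)^2\le u^2,\quad \sum_l\sigma_l\ge\zeta\sqrt N,\quad 2\alpha+\frac T{MN}\le\zeta^2,\quad M\ge\frac{42}\zeta .
\]
Then $r(\varphi,T)\ge\zeta^2/(256M^2)$.
\end{lemma}

\begin{proof}
Let $L$ be the first order Taylor polynomial of $\Psi$ at $(\beta,\ldots,\beta)$, evaluated at $u\xi$. Since $\Var(u\xi_l)\le u\,s(\beta)^2$, the orthogonal expansion behind (\ref{var}) gives $\E(\Psi(u\xi)-L)^2\le u^2/4$. So $R$ and $L$ are at $L^2$ distance at most $3u/2$. Also $\sum_l\sigma_l^2\le1/4$.

The tests of the two components of a pair can be read from one sequence of outcomes. We give the design extra information. It sees the first $M$ outcomes of every sequence, and it is told $\xi_l$ if these contain a success or if it tests pair $l$ more than $M$ times. Given all this information, the unrevealed $\xi_l$ are independent Bernoulli$(\alpha')$ variables, where
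\[
\alpha'=\frac{\alpha(1-1/M)^M}{1-\alpha+\alpha(1-1/M)^M}\in[\alpha/4,\alpha].
\]
At most $\sum_l\xi_l+T/M$ pairs are revealed. By Markov's inequality this number is at most $\zeta^2N$ with probability at least $1/2$. In that case the revealed pairs contribute at most $\zeta\sqrt N/2$ to $\sum_l\sigma_l$, so the sum of $\sigma_l^2$ over the other pairs is at least $\zeta^2/4$. The posterior variance of $L$ is then at least
\[
\frac{u^2\alpha'(1-\alpha')}\beta\cdot\frac{\zeta^2}4\ge\frac{u\zeta^2}{32}.
\]
Thus every estimate is at $L^2$ distance at least $\zeta\sqrt u/8$ from $L$. Its distance from $R$ is at least $\zeta\sqrt u/8-3u/2\ge\zeta\sqrt u/16$.
\end{proof}

\subsection{A series connection of two-out-of-three blocks}

\begin{theorem}\label{thtmr}
Connect $N$ two-out-of-three blocks in series. In each block let one component have the known failure probability $N^{-1/2}$, and let the other $n=2N$ reliabilities be unknown. Then, for $n\le T\le c\,n^{3/2}$,
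\[
r(\varphi,T)\ge c\,\frac{n^{3/2}}T\,Q^* .
\]
\end{theorem}

\begin{proof}
By duality we may connect the blocks in parallel and give the known components reliability $\delta=N^{-1/2}$. For small $c$ the range of $T$ is empty unless $N\ge4$, so $\delta\le1/2$. A block whose unknown reliabilities are $x$ and $y$ has reliability
\[
w=xy+\delta(x+y-2xy)=\delta y+x\,\partial_xw,\qquad 0\le\partial_xw\le\delta+y .
\]
So $x\,\partial_xw\le w$ and $y\le w/\delta$, whence $s(x)\,\partial_xw\le\sqrt{w(\delta+w/\delta)}$. The system reliability is $\Psi(w)=1-\prod_l(1-w_l)$. With $U=\sum_lw_l$, the Cauchy--Schwarz inequality gives
\[
S(p)\le2e^{1-U}\sqrt{U(N\delta+U/\delta)}\le CN^{1/4}.
\]
Therefore $Q^*\le C\sqrt n/T$.

Now take $M=\lceil168\,T/N\rceil$, which is at most $\sqrt N/8$ if $c$ is small. Under the prior, $w_l=u\xi_l$ with $u=M^{-2}+2\delta(M^{-1}-M^{-2})\in[M^{-2},3M^{-2}]$. Take $\alpha=1/(uN)\le1/64$, so that $\beta=1/N$ and
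\[
\sum_l\sigma_l=\sqrt N\,(1-1/N)^{N-1/2}\ge\sqrt N/4 .
\]
Lemma \ref{hidden} applies with $\zeta=1/4$, and gives $r(\varphi,T)\ge c\,n^2/T^2$.
\end{proof}

\subsection{A coherent system with no known component}

In the last example the known components keep $A$ small. If their reliabilities were free to vary, $A^2$ would be of order $n$. A different construction shows that a polynomial gap persists without them.

\begin{theorem}\label{thcoh}
There are an absolute constant $\gamma>0$ and coherent systems with arbitrarily large numbers $n$ of components, all of unknown reliability, such that
\[
r(\varphi,T)\ge n^\gamma Q^*\qquad\text{for }n\le T\le n^{1+\gamma}.
\]
\end{theorem}

Let $h$ be the function of $m=2^d$ binary inputs computed by the complete binary tree in which a node with children $a$ and $b$ takes the value $1-ab$. We take $d$ even, so that $h$ is a monotone structure of alternating series and parallel connections. The map $a\mapsto1-a^2$ has the fixed point $\varrho=(\sqrt5-1)/2$, and
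\[
K=\sum_j\partial_jh(\varrho,\ldots,\varrho)=(2\varrho)^d=m^{0.3057\ldots}.
\]
The minimal cuts and paths of $h$ have size $\sqrt m$, which is much less than $K^2$. The construction exploits this classical feature of the tree through the following lemma.

\begin{lemma}\label{tree}
There is an absolute constant $\theta\in(0,1]$ such that, for every $g\in[0,1]^m$ and every set $J$ of leaves,
\[
\Bigl(\sum_{j\in J}s(g_j)\,\partial_jh(g)\Bigr)^2\le2\,s(h(g))^2\,|J|^{1-\theta}m^{0.55\theta}.
\]
\end{lemma}

\begin{proof}
By continuity assume $g\in(0,1)^m$. For a node with mean value $P$ and a leaf $j$ below it, put $\lambda_j=s(g_j)|\partial_jP|/s(P)$. If the children of the node have means $a$ and $b$, passing from a child to the node multiplies $\lambda_j^2$ by, respectively,
\[
u=\frac{b(1-a)}{1-ab}\qquad\text{or}\qquad v=\frac{a(1-b)}{1-ab}.
\]
Note that $(1-u-v)(1-ab)=(1-a)(1-b)$, so $u+v\le1$. Let $\mathcal K$ be the closure in $[0,1]^4$ of the set of these $(a,b,u,v)$. Uniformly on $\mathcal K$, as $\varepsilon\to0$,
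\[
L_\varepsilon:=u^{1-\varepsilon}2^{\varepsilon(1-a-ab)/2}+v^{1-\varepsilon}2^{\varepsilon(1-b-ab)/2}=u+v+\varepsilon\Lambda\log2+O(\varepsilon^2),
\]
where $\Lambda$ is the continuous function
\[
\Lambda=-u\log_2u-v\log_2v+\tfrac12u(1-a-ab)+\tfrac12v(1-b-ab).
\]
If $u+v=1$, then $a=1$ or $b=1$. When $a=b=1$ we have $\Lambda\le1/2$. When $a=1>b$ we have $u=0$, $v=1$ and again $\Lambda\le1/2$, and the remaining case is symmetric. So $u+v$ is bounded away from $1$ on the compact set where $\Lambda\ge0.54$. It follows that, for some fixed $\varepsilon\in(0,1/2]$, $L_\varepsilon\le2^{0.55\varepsilon}$ on all of $\mathcal K$.

By induction, a node of height $i$ and mean $P$ then satisfies
\[
\sum_j\lambda_j^{2-2\varepsilon}\le2^{\varepsilon(0.55i+(1-P)/2)}.
\]
H\"older's inequality at the root gives the lemma with $\theta=\varepsilon/(1-\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thcoh}]
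Throughout, $m$ is large. Put $k=\lceil m^{0.39}\rceil$ and $\delta=\sqrt{(\log m)/m}$. Then $K\delta\to0$ and $k(K\delta)^2\to\infty$.

\emph{Step 1: a vote among permuted trees.} One step of $a\mapsto1-a^2$ turns a deviation $e$ from $\varrho$ into $-e(2\varrho+e)$. Since $K\delta\to0$, iteration shows that $h$ has mean $\varrho\pm(1+o(1))K\delta$ when all its inputs have mean $\varrho\pm\delta$.

Let $\psi(i)$ be the mean of $h$ over the inputs with exactly $i$ ones. It is nondecreasing in $i$. A binomial proportion based on $m$ trials deviates from its mean by $\delta$ in a given direction with probability at most $m^{-2}$. Consequently
\[
\psi(i)\ge\varrho+\tfrac12K\delta\ \text{ if }i\ge m(\varrho+2\delta),\qquad
\psi(i)\le\varrho-\tfrac12K\delta\ \text{ if }i\le m(\varrho-2\delta).
\]
Let $h_1,\ldots,h_k$ be copies of $h$ with independently and uniformly permuted inputs, and for $z\in\{0,1\}^m$ put
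\[
\Phi(z)=\one\Bigl\{\sum_{\nu=1}^kh_\nu(z)\ge\varrho k\Bigr\}.
\]
For a fixed $z$ with $i$ ones, the $h_\nu(z)$ are independent with mean $\psi(i)$. By Chebyshev's inequality, the mean of $\Phi$, averaged over the permutations, tends to $1$ when the inputs have mean $\varrho+3\delta$, and to $0$ when they have mean $\varrho-3\delta$. Fix permutations for which these two means differ by at least $1/2$. By the mean value theorem there is $\varrho^*$ with $|\varrho^*-\varrho|\le3\delta$ and
\begin{equation}\label{slope}
\sum_j\partial_j\Phi(\varrho^*,\ldots,\varrho^*)\ge\frac1{12\delta}.
\end{equation}

\emph{Step 2: the system.} Take $m$ groups of $q=m^4$ pairs each. There are $N=m^5$ pairs and $n_0=2N$ components. Call a pair \emph{complete} if both its components work. Let $Z_j$ indicate that group $j$ contains a complete pair, and let $W_j$ be its number of working components. The level of the group is
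\[
Y_j=\begin{cases}k&\text{if }Z_j=1,\\ \#\{\nu\in\{1,\ldots,k\}:\ W_j\ge m\nu^2\}&\text{if }Z_j=0.\end{cases}
\]
Define the nondecreasing structure
\[
\varphi=\one\Bigl\{\sum_{\nu=1}^kh_\nu\bigl(\one\{Y_1\ge\nu\},\ldots,\one\{Y_m\ge\nu\}\bigr)\ge\varrho k\Bigr\}.
\]

\emph{Step 3: an upper bound for $A$.} By continuity assume $0<p_i<1$ for all $i$. Let $\Delta_{j\nu}\ge0$ be the increase of the reliability when $Y_j$ is set to $\nu$ instead of $\nu-1$. Then $\sum_\nu\Delta_{j\nu}\le1$ and
\begin{equation}\label{split}
S(p)=\sum_{j,\nu}\Delta_{j\nu}\sum_{i\in\text{group }j}s_i\,\Prob\bigl(i\text{ is pivotal for }\{Y_j\ge\nu\}\bigr).
\end{equation}
We split the inner sum according to the state of the partner $i'$ of $i$.

Suppose first that $i'$ works. For $i$ to be pivotal, no other pair of the group may be complete, and the other pairs must contain fewer than $mk^2\le m^2$ working components. Let $\mu$ be the sum of the $p_i$ over the group, and $U\le\mu$ the sum of $p_ip_{i'}$ over its pairs. The event just described has probability at most $e^{1-U}$. If $\mu>4m^2$, it also has probability at most $C/\mu$, by Chebyshev's inequality. Since $\sum_is_ip_{i'}\le\sqrt{2U\mu}$, this case contributes at most $Cm$ to the inner sum, and at most $Cm^2$ to (\ref{split}).

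Suppose next that $i'$ fails. Then no other pair may be complete, and the other pairs must contain exactly $m\nu^2-1$ working components. Given $Z_j=0$, the pairs are independent, and a pair with reliabilities $a,b$ contains a working component with probability $\rho=(a+b-2ab)/(1-ab)$. Also
\[
\frac{s(a)(1-b)+s(b)(1-a)}{1-ab}\le\sqrt2\,s(\rho).
\]
Put $\pi_j=\Prob(Z_j=0)$ and $g_{j\nu}=\Prob(W_j\ge m\nu^2\mid Z_j=0)$, a function of the $q$ numbers $\rho_l$ of the group. By (\ref{var}), the second case contributes to the inner sum at most
\[
\sqrt2\,\pi_j\sum_ls(\rho_l)\frac{\partial g_{j\nu}}{\partial\rho_l}\le\sqrt{2q}\,\pi_j\,s(g_{j\nu}).
\]

A sum $W$ of independent Bernoulli variables satisfies the Chernoff bound $\Prob(|\sqrt W-\sqrt{\E W}|\ge\sqrt m/2)\le2e^{-m/4}$. The square roots of the thresholds $m\nu^2$ are $\sqrt m$ apart. So there is $\nu_j\in\{1,\ldots,k\}$ such that, given $Z_j=0$, we have $Y_j\in\{\nu_j-1,\nu_j\}$ except with probability at most $2e^{-m/4}$. In the second case, the terms with $\nu\ne\nu_j$ therefore add up to $o(1)$, uniformly in $p$.

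With a further error $o(1)$ we may compute the $\Delta_{j\nu_j}$ in the following model. Let $G_j$ be Bernoulli$(g_{j\nu_j})$ variables, independent of each other and of $Z$. Set $Y_j=k$ if $Z_j=1$, and $Y_j=\nu_j-1+G_j$ otherwise. In this model $\pi_j\Delta_{j\nu_j}$ is the probability that $G_j$ is pivotal for the system. Hence
\begin{equation}\label{reduced}
S(p)\le Cm^2+\sqrt{2q}\ \E\sum_js(g_{j\nu_j})\,\Prob(G_j\text{ is pivotal}\mid Z).
\end{equation}

Given $Z$, the tree $h_\nu$ depends only on the $G_j$ with $j\in J_\nu=\{j:\nu_j=\nu,\ Z_j=0\}$. These sets are disjoint, so the $k$ trees are conditionally independent. Let $P_\nu$ be the conditional mean of tree $\nu$, and $V_\nu$ the conditional probability that it is pivotal for the vote. Then $\sum_\nu s(P_\nu)^2V_\nu^2\le1/4$ by (\ref{var}). By the chain rule and Lemma \ref{tree}, the sum in (\ref{reduced}) is at most
\[
\sum_\nu V_\nu\,s(P_\nu)\bigl(2|J_\nu|^{1-\theta}m^{0.55\theta}\bigr)^{1/2}\le\bigl(k^\theta m^{1-\theta}m^{0.55\theta}\bigr)^{1/2}\le Cm^{(1-0.06\theta)/2}.
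\]
Here we used the Cauchy--Schwarz inequality and $\sum_\nu|J_\nu|\le m$. With $\gamma=0.003\,\theta$ we conclude that
\begin{equation}\label{Asmall}
A^2\le Cm^4+Cm^{5-0.06\theta}\le Cn_0^{1-4\gamma}.
\end{equation}

\emph{Step 4: a lower bound for the risk.} Let $\Psi(w)$ be $\Phi$ evaluated at the $m$ numbers $1-\prod_{l\in\text{group }j}(1-w_l)$. Define $\beta$ by $1-(1-\beta)^q=\varrho^*$, so that $c/q\le\beta\le C/q$. By (\ref{slope}),
\[
\sum_l\sigma_l\ge\frac{q\,s(\beta)(1-\beta)^{q-1}}{12\delta}\ge\zeta\sqrt N,\qquad\text{where }\zeta=\frac c{\sqrt{\log m}}.
\]
Take $M=\lceil4\zeta^{-2}n_0^\gamma\rceil$, $u=M^{-2}$ and $\alpha=\beta M^2$. For large $m$ we have $42/\zeta\le M\le\sqrt m$, and $2\alpha+T/(MN)\le\zeta^2$ for all $T\le n_0^{1+\gamma}$.

The system equals $\Phi(Z)$ unless some $W_j\ge m$. This requires at least $m/2$ pairs of one group to contain a working component. Averaged over the prior, the pairs do so independently, each with probability at most $2\alpha/M$. Therefore
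\[
\E\bigl(R-\Psi(u\xi)\bigr)^2\le m\,\frac{(2q\alpha/M)^{m/2}}{(m/2)!}\le m\Bigl(\frac{CM}m\Bigr)^{m/2}\le u^2 .
\]
Lemma \ref{hidden} now gives
\begin{equation}\label{rlarge}
r(\varphi,T)\ge c\,n_0^{-2\gamma}(\log n_0)^{-3}\qquad\text{for }T\le n_0^{1+\gamma}.
\end{equation}

Finally, delete any components on which $\varphi$ does not depend. This changes neither $A$ nor $r$, and it leaves a coherent system with $n\le n_0$ components. Since $\sum_l\sigma_l^2\le1/4$, at least $4\zeta^2N$ pairs have $\sigma_l>0$. The function $\Phi$ depends on the group of each such pair, so both components of the pair remain. Hence $n\ge c\,n_0/\log n_0$. For $n\le T\le n^{1+\gamma}$, (\ref{Asmall}) and (\ref{rlarge}) give
\[
\frac{r(\varphi,T)}{Q^*}\ge c\,n_0^{2\gamma}(\log n_0)^{-4}\ge n^\gamma . \qedhere
\]
\end{proof}

\section{Conclusion}

For any known structure with independent components, the maximum of the first order allocation bound is asymptotically the minimax risk once $T/n^{3/2}\to\infty$. The proof has three ingredients:
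\begin{itemize}
\item the constant $A$ alone controls the gradient of the reliability and its pair interactions;
\item after many more than $\sqrt n$ rounds, the predictive law is typically close to a product law, under any prior;
\item the minimax theorem turns the resulting Bayes allocations into a single two stage design.
\end{itemize}
Theorem \ref{thtmr} shows that the order $n^{3/2}$ is needed when components of known reliability are allowed. Two questions remain open. For coherent systems with no known component, Theorems \ref{thmain} and \ref{thcoh} place the critical exponent between $1+\gamma$ and $3/2$ without identifying it. We also do not know whether a rule with the guarantee of Theorem \ref{thmain} can be computed in polynomial time from evaluations of $R$.

\end{document}
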